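# An Elementary Proof of the Bijection between Exponential Families and Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bijection theorem of Banerjee, Merugu, Dhillon and Ghosh pairs exponential families with Bregman divergences. Its difficult half is to construct a family from a divergence. This is not always possible, so the "onto" assertion of their original report is false as written. The corrected theorem in their journal article obtains the construction by citing a representation theorem of Devinatz, whose proof uses unbounded operators. We give a self-contained proof in which the construction consists of diagonalizing a finite matrix and then adding one coordinate at a time. The proof covers every dimension and every base measure, and determines exactly which divergences occur, for regular and non-regular families alike.

## 1 Introduction

Fitting a mixture of spherical Gaussians is closely related to clustering with squared Euclidean distance. The main theorem of [BMDG03, Theorem 3] extends this relation to all exponential families. It makes three assertions:

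1. Every exponential density factors uniquely as $\exp(-D_\phi(x,\mu))f_\phi(x)$, where $D_\phi$ is the Bregman divergence of the conjugate of the log-partition function.
2. The resulting correspondence is one-to-one.
3. Every Bregman divergence occurs.

The third assertion needs a correction, because the conjugate of a convex function need not be the log-partition function of any measure. Example 1 below is a counterexample. The journal version [BMDG05, Theorems 4 and 6] therefore imposes a positivity condition, called exponential convexity, and proves a bijection between *regular* families and *regular* divergences. The existence of the measure, which is the substance of that result, is quoted from Devinatz [Dev55].

In this article, we prove the first two assertions and the sharp form of the third, including the existence of the measure. Beyond basic calculus, convexity and integration, we use four textbook facts: the spectral theorem for symmetric matrices, Helly's selection theorem, the identity theorem for holomorphic functions, and uniqueness of Fourier transforms. The contribution is the proof; the corrected statement is essentially known.

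Section 2 contains the definitions. Section 3 constructs the measure, and section 4 proves the bijection and gives two examples. Earlier proofs and the ideas borrowed from them are discussed in section 5.

As for notation, measures are non-negative Borel measures, and $\delta_x$ is the unit mass at $x$. The Laplace transform of a measure $\nu$ on $\mathbb R^d$ is the convex function
$$L\nu(\theta)=\int e^{\langle x,\theta\rangle}\,d\nu(x)\in[0,\infty].$$
The letter $\Gamma$ always denotes a non-empty open convex subset of $\mathbb R^d$, and $Q=\mathbb Q\cap(0,1)$.

## 2 Preliminaries

We begin with the two classes to be matched, and then state the condition that links them.

**Definition 1** *Let $\nu$ be a measure, not concentrated on an affine hyperplane, such that $\psi=\log L\nu$ is finite on $\Gamma$. The set of distributions*
$$dP_\theta(x)=e^{\langle x,\theta\rangle-\psi(\theta)}\,d\nu(x),\qquad\theta\in\Gamma,$$
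*is an **exponential family** with log-partition function $\psi$. It is **regular** if $L\nu=\infty$ outside $\Gamma$.*

If $d\nu=h\,dm$ for a reference measure $m$, such as Lebesgue or counting measure, then $P_\theta$ has density $p_\theta(x)=e^{\langle x,\theta\rangle-\psi(\theta)}h(x)$. Differentiating under the integral shows that $P_\theta$ has mean $\nabla\psi(\theta)$ and covariance $\nabla^2\psi(\theta)$, so $\psi$ is strictly convex. For a non-zero measure on a hyperplane, by contrast, $\log L\nu$ is affine in the normal direction.

Now let $\psi$ be any strictly convex differentiable function on $\Gamma$, and put
$$\phi(x)=\sup_{\theta\in\Gamma}\{\langle x,\theta\rangle-\psi(\theta)\},\qquad S=\{\phi<\infty\},\qquad M=\nabla\psi(\Gamma).$$
The functions $\phi$ and $\psi$ are Legendre conjugates: for $\mu=\nabla\psi(\theta)$,
$$\phi(\mu)=\langle\mu,\theta\rangle-\psi(\theta),\qquad\nabla\phi(\mu)=\theta.\tag{1}$$
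These relations are the hypothesis of the theorem in [BMDG03]. The Appendix checks that they hold automatically.

**Definition 2** *The **Bregman divergence** of this conjugate pair is defined, for $x\in S$ and $\mu=\nabla\psi(\theta)\in M$, by*
$$D_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle x-\mu,\nabla\phi(\mu)\rangle=\phi(x)+\psi(\theta)-\langle x,\theta\rangle.\tag{2}$$

**Definition 3** *A real function $F$, on a set closed under midpoints, is **exponentially convex** if*
$$\sum_{i,j}c_ic_j\,F\Big(\frac{\theta_i+\theta_j}{2}\Big)\ge0$$
*for all finite lists of points $\theta_i$ and real numbers $c_i$. A Bregman divergence is **admissible** if it comes from a pair for which $e^\psi$ is exponentially convex. It is **regular** if, in addition, $\psi\to\infty$ at every boundary point of $\Gamma$.*

The last condition says that $\psi$, extended by $+\infty$, is a closed convex function with open domain. This is how the openness requirement of [BMDG05] must be read (see Example 2).

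Every finite Laplace transform is exponentially convex, since
$$\sum_{i,j}c_ic_j\,L\nu\Big(\frac{\theta_i+\theta_j}{2}\Big)=\int\Big(\sum_ic_ie^{\langle x,\theta_i\rangle/2}\Big)^2d\nu(x).\tag{3}$$

## 3 Constructing the Base Measure

In this section, we prove the converse of (3). We work at rational points, so that no regularity of $F$ is needed until the last step.

### 3.1 Limits and uniqueness

The following two properties of Laplace transforms are standard [Cur42].

**Lemma 1** *Let $E$ be a dense subset of a non-empty open set $U\subseteq\mathbb R^d$, and consider measures whose Laplace transforms are finite on $E$.*

*(i) If $L\nu_n$ converges pointwise on $E$ to a finite function $F$, then $F=L\nu$ on $E$ for some measure $\nu$.*

*(ii) If $L\nu=L\nu'$ on $E$, then $\nu=\nu'$.*

**Proof:** Given $\theta\in E$, choose $\theta_0,\dots,\theta_d\in E$ whose convex hull contains a closed ball in $U$ with center $\theta$ and radius $\epsilon>0$. Then
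$$e^{\langle x,\theta\rangle+\epsilon\|x\|}\le\sum_je^{\langle x,\theta_j\rangle}.\tag{4}$$

(i) The $\nu_n$-integrals of the left side of (4) are bounded by a constant $C_\theta$. Thus the $\nu_n$ are uniformly bounded on compact sets. By Helly's theorem, a subsequence converges to a measure $\nu$ against all compactly supported continuous functions. For each $\theta\in E$, the region $\|x\|>R$ contributes at most $C_\theta e^{-\epsilon R}$ to $L\nu_n(\theta)$, uniformly in $n$. Hence $L\nu(\theta)=F(\theta)$.

(ii) By (4), $L\nu(\theta+z)$ and $L\nu'(\theta+z)$ are holomorphic on $\{z\in\mathbb C^d:\|\operatorname{Re}z\|<\epsilon\}$. They agree for real $z$ by continuity, and therefore for all $z$. Taking $z$ imaginary shows that the finite measures $e^{\langle x,\theta\rangle}d\nu$ and $e^{\langle x,\theta\rangle}d\nu'$ have the same Fourier transform. ∎

### 3.2 One dimension

On a grid, the eigenvalues of one matrix supply the atoms of the measure.

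**Proposition 1** *Every exponentially convex $F:Q\to\mathbb R$ agrees on $Q$ with a Laplace transform.*

**Proof:** For $n\ge3$, let $F_n(s)=F(s)+\frac1n\int_0^1e^{sx}dx$, and form
$$A=\Big[F_n\Big(\frac{i+j}{2n}\Big)\Big]_{i,j=1}^{n-1},\qquad B=\Big[F_n\Big(\frac{i+j+1}{2n}\Big)\Big]_{i,j=1}^{n-1}.$$
These are the matrices of Definition 3 at the points $i/n$ and $(2i+1)/(2n)$, respectively. Both are positive definite: $F$ contributes a semidefinite matrix, and the added integral contributes a definite one, by (3) and the linear independence of distinct exponentials.

Consequently $T=A^{-1}B$ is self-adjoint and positive definite for the inner product $(u,v)=u^{\mathsf T}Av$. Let $u_l$ be an orthonormal eigenbasis, with eigenvalues $\lambda_l>0$. Column $i$ of $B$ is column $i+1$ of $A$, so the coordinate vectors satisfy $T\mathbf e_i=\mathbf e_{i+1}$ for $i<n-1$. Therefore, for $1\le i\le n-1$,
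$$F_n(i/n)=(\mathbf e_i,\mathbf e_i)=(T^{i-1}\mathbf e_1,T^{i-1}\mathbf e_1)=\sum_lw_l\lambda_l^{2i},\qquad w_l=\frac{(\mathbf e_1,u_l)^2}{\lambda_l^2}\ge0.$$
The last sum is $L\nu_n(i/n)$ for the measure $\nu_n=\sum_lw_l\,\delta_{2n\log\lambda_l}$.

As $n$ runs through the factorials, every point of $Q$ eventually has the form $i/n$. So $L\nu_n\to F$ on $Q$, and Lemma 1(i) applies. ∎

### 3.3 Higher dimensions

Next, we cut the first coordinate into short intervals. Uniqueness forces each piece to be exponentially convex in the remaining coordinates.

**Proposition 2** *Every exponentially convex $F:Q^d\to\mathbb R$ agrees on $Q^d$ with a Laplace transform.*

**Proof:** We use induction on $d$, starting from Proposition 1. For each $t\in Q^{d-1}$, the function $F(\cdot,t)$ is exponentially convex, so $F(s,t)=L\rho_t(s)$ for a measure $\rho_t$ on $\mathbb R$.

Fix finitely many $t_i\in Q^{d-1}$ and real numbers $c_i$. The function
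$$G(s)=\sum_{i,j}c_ic_j\,F\Big(s,\frac{t_i+t_j}{2}\Big)$$
is also exponentially convex. Indeed, its quadratic form at points $s_k$ with coefficients $b_k$ is that of $F$ at the points $(s_k,t_i)$ with coefficients $b_kc_i$. By Proposition 1, $G=L\gamma$ for a measure $\gamma$. Move the terms with $c_ic_j<0$ to the other side of this identity and apply Lemma 1(ii). For every bounded interval $I$, we obtain
$$\sum_{i,j}c_ic_j\,\rho_{(t_i+t_j)/2}(I)=\gamma(I)\ge0,$$
where all masses are finite because the transforms are.

Thus $t\mapsto\rho_t(I)$ is exponentially convex. By induction, $\rho_t(I)=L\sigma_I(t)$ for a measure $\sigma_I$ on $\mathbb R^{d-1}$. Put
$$\nu_n=\sum_{k\in\mathbb Z}\delta_{k/n}\otimes\sigma_{[k/n,\,(k+1)/n)}.$$
Then $L\nu_n(s,t)=\int e^{s\lfloor nx\rfloor/n}\,d\rho_t(x)$, which lies between $e^{-1/n}F(s,t)$ and $F(s,t)$. Lemma 1(i) finishes the induction. ∎

**Theorem 1** *Every continuous exponentially convex $F:\Gamma\to\mathbb R$ agrees on $\Gamma$ with a Laplace transform.*

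**Proof:** Let $C=a+r(0,1)^d$ be an open cube in $\Gamma$. Proposition 2 gives a measure $\sigma$ with $F(a+rt)=L\sigma(t)$ on $Q^d$. Being convex, $L\sigma$ is finite and continuous on $(0,1)^d$, so the equality holds there too. Push $\sigma$ forward by $y\mapsto y/r$ and multiply by $e^{-\langle x,a\rangle}$. The resulting measure $\nu_C$ satisfies $L\nu_C=F$ on $C$.

By Lemma 1(ii), overlapping cubes give the same measure. Since $\Gamma$ is connected, all cubes do. ∎

## 4 Bijection with Exponential Families

With the measure available, the rest follows from one observation: $D_\phi(\cdot,\mu)$ is the conjugate of $\log LP_\theta$.

### 4.1 Bijection Theorem

**Theorem 2** *To each exponential family, assign the divergence $D_\phi$, where $\phi$ is the conjugate of its log-partition function $\psi$.*

*(a) There is a unique function $f_\phi$ on $S$ such that, for every $\theta\in\Gamma$ and its mean $\mu=\nabla\psi(\theta)$,*
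$$p_\theta(x)=\exp(-D_\phi(x,\mu))\,f_\phi(x),\qquad x\in S.\tag{5}$$

*(b) The assignment is a bijection from exponential families onto admissible Bregman divergences. It matches the members $P_\theta$ of a family one-to-one with the functions $D_\phi(\cdot,\mu)$.*

*(c) It restricts to a bijection from regular exponential families onto regular Bregman divergences.*

**Proof:** (a) By (2), equation (5) holds if and only if $f_\phi=e^\phi h$.

(b) Fix $\theta$, and let $\Lambda(t)=\log LP_\theta(t)=\psi(\theta+t)-\psi(\theta)$ for $t\in\Gamma-\theta$. Then
$$D_\phi(x,\mu)=\sup_{t\in\Gamma-\theta}\{\langle x,t\rangle-\Lambda(t)\},\tag{6}$$
$$\Lambda(t)=\max_{x\in S}\{\langle x,t\rangle-D_\phi(x,\mu)\}.\tag{7}$$
Equation (6) is (2) with the definition of $\phi$ inserted. It gives "$\ge$" in (7), and (1) gives equality at $x=\nabla\psi(\theta+t)$.

*Well defined.* Since $\nu$ lies on no hyperplane, $\Gamma-\theta$ is exactly the set of $t$ for which $e^{\langle x,t\rangle}dP_\theta$ is proportional to a member of the family. So (6) expresses $D_\phi$ through the distributions alone, whatever their parametrization.

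*One-to-one.* By (7), $D_\phi(\cdot,\mu)$ determines $LP_\theta$ near the origin. By Lemma 1(ii), it determines $P_\theta$. Hence $D_\phi$ determines the family.

*Onto.* The divergence of a family is admissible by (3). Conversely, for an admissible divergence, Theorem 1 gives $e^\psi=L\nu$ on $\Gamma$. As $\psi$ is strictly convex, $\nu$ lies on no hyperplane, and so it generates a family with that divergence.

(c) If $L\nu=\infty$ outside $\Gamma$, Fatou's lemma shows that $\psi\to\infty$ at every boundary point. Suppose instead that $L\nu(\eta)<\infty$ for some $\eta\notin\Gamma$. By convexity, $L\nu$ is bounded on a segment from a point of $\Gamma$ to $\eta$. Then $\psi$ does not tend to $\infty$ at the point where this segment leaves $\Gamma$. ∎

The maximum in (7) is attained in $M$. The proof is therefore unchanged if $x$ is restricted to the expectation parameter space, as it is in [BMDG03].

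Admissibility cannot be avoided by another choice of $f_\phi$ or of the reference measure $m$. If the right side of (5) is a probability density on $S$ for every $\mu\in M$, then (2) shows that $e^{-\phi}f_\phi\,dm$ has Laplace transform $e^\psi$. By (3), the divergence is then admissible.

### 4.2 Examples

We now show that each condition in Definition 3 is a real restriction.

**Example 1:** The functions $\phi(x)=\frac34|x|^{4/3}$ and $\psi(\theta)=\frac14\theta^4$ are strictly convex, differentiable Legendre conjugates on $\mathbb R$. Suppose that $D_\phi(\cdot,0)=\phi$ corresponded to a member $P$ of some exponential family. Then (7) would give $\log LP(t)=t^4/4$ near $0$. So $P$ would have variance zero and $\log LP$ would be linear, a contradiction. The unrestricted "onto" assertion of [BMDG03] is thus false. ∎

**Example 2:** Let $\psi(\theta)=-\sqrt{-2\theta}$ on $\Gamma=(-\infty,0)$, so that $\phi(x)=1/(2x)$ for $x>0$. Here $e^\psi$ is the Laplace transform of the probability density $(2\pi x^3)^{-1/2}e^{-1/(2x)}$ on $(0,\infty)$, which generates the inverse Gaussian family. The transform is also finite at $0$, so the family is not regular, although $\Gamma$ is open. It is covered by parts (a) and (b) of Theorem 2. ∎

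## 5 Related Work

The factorization (5) is the calculation of [BMDG03], which credits the underlying observation to Forster and Warmuth [FW00]. Equation (6) identifies the divergence with the classical Cramér transform, and the convex analysis used here is standard [Roc70, BN78]. Dymetman [Dym26] gives an elementary account of the duality within a given family. Frongillo and Reid [FR14] revisit the bijection through convex duality, and reach more divergences by generalizing the notion of an exponential family.

The closest earlier result is the corrected bijection of [BMDG05], from which we take the use of exponential convexity. Its existence step is our Theorem 1, due to Bernstein and Widder [Ber29, Wid34] in one dimension and to Devinatz [Dev55] in general. The classical one-dimensional proof first shows that $F$ is analytic and then solves a Hamburger moment problem. The multivariate proofs of Devinatz and Shucker [Shu84] build a Hilbert space from $F$, and must produce unbounded self-adjoint operators on it whose spectral resolutions commute.

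Our two propositions also have antecedents. Proposition 1 applies the matrix form of Gaussian quadrature [GW69] to values of $F$. Working over the rationals, and using uniqueness to transfer positivity between coordinates, are ideas from the theory of perfect semigroups of Berg, Christensen and Ressel [BCR84, Section 6.5]. That theory treats functions on a whole semigroup and joins the coordinates by an extension theorem for bimeasures. These accounts of the older proofs, and the theorem numbers and definitions attributed to [BMDG05], are from memory; no step above depends on them.

The simplification lies in what the combined argument no longer needs. Sampling $F$ on a grid removes the proof of analyticity, and a finite matrix replaces the moment problem. Treating one coordinate at a time removes all questions of operator domains and commutation. Rounding that coordinate replaces the bimeasure theorem by a second use of Lemma 1(i).

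## Appendix

For completeness, we verify three standard properties of conjugate pairs. The last two are not used in the proof of Theorem 2; they only describe its domains.

**Property 1.** *The relations (1) hold, $M$ is open, and $\phi$ is strictly convex on convex subsets of $M$.*

The function $\langle\mu,\cdot\rangle-\psi$ has a strict maximum at $\theta$, which gives the first relation. Fix a small closed ball about $\theta$. For $x$ near $\mu$, the concave function $\langle x,\cdot\rangle-\psi$ is larger at $\theta$ than anywhere on the boundary sphere, so it has a global maximizer $\theta_x$ inside the ball. Thus $x=\nabla\psi(\theta_x)\in M$, and $\theta_x\to\theta$ as $x\to\mu$. The second relation follows from
$$0\le\phi(x)-\phi(\mu)-\langle x-\mu,\theta\rangle\le\langle x-\mu,\theta_x-\theta\rangle.$$
Finally, $\phi$ is convex and $\nabla\phi$ is injective on $M$, which gives strict convexity.

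**Property 2.** *For a regular divergence, $M=\operatorname{int}(S)$.*

If $x\in\operatorname{int}(S)$, then $\phi\le C$ on a closed ball of some radius $\epsilon$ about $x$. Hence $\psi(\theta)-\langle x,\theta\rangle\ge\epsilon\|\theta\|-C$. The left side also tends to $\infty$ at the boundary of $\Gamma$, so it has a minimizer in $\Gamma$, where $\nabla\psi=x$. The reverse inclusion holds because $M$ is open.

**Property 3.** *If $\nu$ is discrete or has a Lebesgue density, then $P_\theta(S)=1$.*

Let $V$ be a bounded Borel set with $\nu(V)>0$, and let $b$ be its $\nu$-barycenter. Jensen's inequality gives $\psi(\theta)\ge\log\nu(V)+\langle b,\theta\rangle$ for all $\theta\in\Gamma$, so $b\in S$. Taking singletons shows that $S$ contains every atom. Taking small balls shows that the closure of $S$ contains the support of $\nu$. This suffices, since the boundary of the convex set $S$ has Lebesgue measure zero.

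## References

[BCR84] C. Berg, J. P. R. Christensen and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[Ber29] S. Bernstein. Sur les fonctions absolument monotones. *Acta Math.*, 52:1–66, 1929.

[BMDG03] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. Technical Report TR-03-19, University of Texas at Austin, 2003.

[BMDG05] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *J. Mach. Learn. Res.*, 6:1705–1749, 2005.

[BN78] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[Cur42] J. H. Curtiss. A note on the theory of moment generating functions. *Ann. Math. Statist.*, 13:430–433, 1942.

[Dev55] A. Devinatz. The representation of functions as Laplace–Stieltjes integrals. *Duke Math. J.*, 22:185–191, 1955.

[Dym26] M. Dymetman. Exponential families from a single KL identity. arXiv:2604.28036, 2026.

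[FR14] R. Frongillo and M. D. Reid. Convex foundations for generalized MaxEnt models. *AIP Conf. Proc.*, 1636, 2014.

[FW00] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. In *Proc. COLT*, 2000.

[GW69] G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 23:221–230, 1969.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Shu84] D. S. Shucker. Extensions and generalizations of a theorem of Widder and of the theory of symmetric local semigroups. *J. Funct. Anal.*, 58:291–309, 1984.

[Wid34] D. V. Widder. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. *Bull. Amer. Math. Soc.*, 40:321–326, 1934.
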